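# The Limits of Stepsize Control: Sharp Rates for Sparse Bregman-Kaczmarz with Independent Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized block sparse Kaczmarz method, started at zero, when every step sees a fresh measurement with Gaussian noise. Tondji, Tondji and Lorenz proved a mean squared error of $\mathcal O(1/k)$ with a constant of order $\mu^{-2}$, where $\mu$ is the smallest nonzero magnitude in the solution. We determine how much can be gained by arbitrary stepsizes in $[0,1]$ that are fixed before the run. For every fixed matrix, positive threshold and positive noise levels, we prove three pairs of matching bounds for the worst case over solutions of bounded norm. The best constant in a $1/k$ bound valid for all $k$ has order $1/(\mu\ln(1/\mu))$. Without a lower bound on $\mu$, the best rate valid for all $k$ is $k^{-2/3}$. If the number $K$ of steps is known, the best final error has order $\ln K\,\ln\ln K/K$, even for stepsizes that depend on the solution. In contrast, solving the problem for averaged measurements gives $\mathcal O(1/K)$ uniformly.

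**Keywords:** Randomized Bregman-Kaczmarz method, stepsize schedules, independent noise, lower bounds

**AMS Classification:** 65F10, 62L20, 90C25

## 1 Introduction

Sparse solutions of a linear system can be computed from

$$\hat x=\operatorname*{argmin}_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad \mathbf Ax=b,\qquad f(x)=\lambda\|x\|_1+\tfrac12\|x\|^2. \tag{1.1}$$

The sparse Kaczmarz method [10, 16] solves (1.1) with one block of rows per step. Tondji, Tondji and Lorenz [19] showed that it finds $\hat x$ from noisy data if the noise is redrawn at each step and the stepsizes decrease suitably. Their stepsizes form a deterministic sequence that depends on $\hat x$. They ask whether the resulting rate can be accelerated, and they compare their method favorably with a method that first averages the measurements.

Our main result is that no choice of such stepsizes in $[0,1]$ makes the rate of [19] uniform over bounded solutions, although averaging achieves this. We find the exact order of the loss for every matrix.

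### 1.1 Problem statement

We use the model of [19] with Gaussian noise.

1. The matrix $\mathbf A\in\mathbb R^{m\times n}$ consists of nonzero row blocks $\mathbf A_{(i)}\in\mathbb R^{m_i\times n}$, $i=1,\dots,M$. We put $L_i=\|\mathbf A_{(i)}\|_2^2$ and $L=\sum_iL_i$.
2. We fix $\lambda>0$ and $R>0$. The set $\mathcal B$ contains all $b$ in the range $\mathcal R(\mathbf A)$ with $\|\hat x\|\le R$. Its subset $\mathcal B_\mu$ contains those $b$ for which all nonzero entries of $\hat x$ have magnitude at least $\mu$.
3. A query of block $i$ returns $b_{(i)}$ plus independent noise with law $\mathcal N(0,\sigma_i^2m_i^{-1}\mathbf I)$, where $\sigma_i>0$. We put $\sigma^2=\sum_i\sigma_i^2$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. All constants depend only on $\mathbf A$, its partition, $\lambda$, $R$ and the $\sigma_i$. We do not optimize this dependence, which can be exponential in $n$.

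### 1.2 The sparse Bregman-Kaczmarz method

Let $S(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$ act componentwise. Starting from $x_0^*=x_0=0$, the method draws $i_k=i$ with probability $L_i/L$ and sets

$$x_{k+1}^*=x_k^*-\frac{\eta_k}{L_i}\mathbf A_{(i)}^\top\big(\mathbf A_{(i)}x_k-b_{(i)}-\varepsilon_k\big),\qquad x_{k+1}=S(x_{k+1}^*). \tag{1.2}$$

A *schedule* is any deterministic sequence $\eta_k\in[0,1]$. It need not be monotone. We write $e_k=\|x_k-\hat x\|$.

### 1.3 Related work

**Kaczmarz methods with independent noise.** For $\lambda=0$, Marshall and Mickelin [11] derived a schedule and proved it optimal for isotropic rows. Its extension in [19] gives an asymptotic bound $4\sigma^2L/(\theta^2k)$ for $\mathbb E e_k^2$. Here $\theta$ is an error bound constant, whose worst value over $\mathcal B_\mu$ has order $\mu$, cf. [16, Lemma 3.1]. The recent work [18] improves the bound through batches and weights, but keeps the factor $\theta^{-2}$. Small entries are also known to cause stagnation in the noise-free linearized Bregman method [13].

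**Stochastic gradient methods.** Method (1.2) is a noisy block coordinate descent on the dual problem, cf. [14]. Gaps between horizon-dependent and horizon-free schedules for stochastic gradient descent are studied in [7, 8, 9]. The lower bound in [9] also uses Gaussian fluctuations in many disjoint time windows. Grimmer and Shen [4] express the worst-case objective gap through the remaining step length. Their hard function depends on the schedule and has dimension above the horizon. Last-iterate residual bounds for nonexpansive maps are given in [17].

Foster et al. [2] show that finding small gradients of an unknown convex function costs a logarithmic factor. That result does not apply here, since our dual function is known up to a linear term and averaging loses no logarithm. Polynomial and geometric schedules, which we use for the upper bounds, are standard [3, 12].

### 1.4 Contribution

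In the setting of Sections 1.1 and 1.2 we prove the following. The upper bounds are in Theorem 3.4 and the lower bounds in Theorem 4.6.

- For a known horizon $K$, the best worst-case value of $\mathbb E e_K^2$ over $\mathcal B$ has order $\ln K\,\ln\ln K/K$. For each large $K$, a single right-hand side is hard for all schedules.
- The best rate that one schedule achieves for all $k$, uniformly over $\mathcal B$, is $k^{-2/3}$.
- The smallest $\Gamma$ for which some schedule gives $\mathbb E e_k^2\le\Gamma/k$ for all $k\ge1$ and $b\in\mathcal B_\mu$ has order $1/(\mu\ln(1/\mu))$ as $\mu\to0$. This improves the order $\mu^{-2}$ from [19].

### 1.5 Outline

Section 2 introduces the dual problem and an error bound that does not involve $\mu$. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 compares the method with averaging, and Section 6 concludes.

## 2 Notation and basic notions

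Let $\Pi$ be the orthogonal projection onto $\mathcal R(\mathbf A)$, and let $U_i$ be the projection onto the coordinates of block $i$. We extend $\varepsilon_k$ by zeros to a vector in $\mathbb R^m$. Conditional expectation given the first $k$ steps is denoted by $\mathbb E_k$. For $b\in\mathcal R(\mathbf A)$, put

$$x(y)=S(\mathbf A^\top y),\qquad \Psi(y)=\tfrac12\|x(y)\|^2-\langle b,y\rangle .$$

The function $\Psi$ is convex, and its gradient $\nabla\Psi(y)=\mathbf A(x(y)-\hat x)$ is $L$-Lipschitz. Since $S=\nabla f^*$ is $1$-Lipschitz,

$$\tfrac12\|x(y')-x(y)\|^2\le\Psi(y')-\Psi(y)-\langle\nabla\Psi(y),y'-y\rangle\le\tfrac12\|\mathbf A^\top(y'-y)\|^2. \tag{2.1}$$

By the optimality conditions, every $x(y)$ solves (1.1) for the right-hand side $\mathbf Ax(y)$. Conversely, $\hat x=x(\hat y)$ for some $\hat y\in\mathcal R(\mathbf A)$. For $b\in\mathcal B$ we have $\|\mathbf A^\top\hat y\|_\infty\le R+\lambda$, and hence $\|\hat y\|\le C$.

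The iterates satisfy $x_k=x(y_k)$, where $y_0=0$ and

$$\Delta_k:=y_{k+1}-y_k=-\frac{\eta_k}{L_{i_k}}\big(U_{i_k}(\mathbf Ax_k-b)-\varepsilon_k\big)=-\frac{\eta_k}L\nabla\Psi(y_k)+\xi_k,\qquad\mathbb E_k\xi_k=0. \tag{2.2}$$

For a horizon $K$, the remaining step length and its quadratic counterpart are

$$\tau_k=\sum_{l=k}^{K-1}\eta_l,\qquad v_k=\sum_{l=k}^{K-1}\eta_l^2 .$$

**Theorem 2.1** (Hoffman [5]). There is $H>0$, depending only on $\mathbf A$, with the following property. If $\Omega_1,\dots,\Omega_n$ are closed intervals and $Y=\{y:(\mathbf A^\top y)_j\in\Omega_j\text{ for all }j\}$ is nonempty, then
$$\operatorname{dist}(y,Y)\le H\max_j\operatorname{dist}\big((\mathbf A^\top y)_j,\Omega_j\big)\quad\text{for all }y.$$

For $s\ge0$ we apply this to the intervals $\Omega_j=\{t:|S(t)-\hat x_j|\le s\}$, which give the polyhedra

$$Y_s=\{y:\|x(y)-\hat x\|_\infty\le s\}\supseteq Y_0=\operatorname{argmin}\Psi .$$

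Let $u^s(y)$ be the unit vector that points from the projection of $y$ onto $Y_s$ towards $y$. For $y\in Y_s$ we put $u^s(y)=0$.

**Lemma 2.2.** Let $s^+$ be the smallest $|\hat x_j|$ that exceeds $s$, or $\infty$ if there is none. If $V=\operatorname{dist}(y,Y_s)>0$, then

$$\langle\nabla\Psi(y),u^s(y)\rangle\ge\frac1H\max\Big\{\min\Big\{\frac VH,\,s^+-s\Big\},\ \frac VH-2\lambda\Big\}-\sqrt n\,\|\mathbf A\|_2\,s .$$

*Proof.* Choose $j$ with $d=\operatorname{dist}((\mathbf A^\top y)_j,\Omega_j)\ge V/H$. Consider the open segment between $(\mathbf A^\top y)_j$ and $\Omega_j$. If it misses $(-\lambda,\lambda)$, then $|x_j(y)-\hat x_j|=s+d$. Otherwise it contains a zero of $S$ outside $\Omega_j$. Then $|\hat x_j|>s$, and monotonicity gives $|x_j(y)-\hat x_j|\ge|\hat x_j|\ge s^+$. In both cases we also have $|x_j(y)-\hat x_j|\ge s+d-2\lambda$.

Let $z$ be the projection of $y$ onto $Y_s$. All summands of $\langle x(y)-x(z),\mathbf A^\top(y-z)\rangle$ are nonnegative, and $\|x(z)-\hat x\|_\infty\le s$. Therefore

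$$\langle x(y)-\hat x,\mathbf A^\top(y-z)\rangle\ge\big(|x_j(y)-\hat x_j|-s\big)d-\sqrt n\,s\|\mathbf A\|_2V .$$

Division by $V$ gives the claim. ∎

A gap among the magnitudes of $\hat x$ now gives a bound that does not involve the smallest of them. Put $\mathcal S=\{0,|\hat x_1|,\dots,|\hat x_n|\}$ and $B=1+H(1+\sqrt n\|\mathbf A\|_2)$.

**Lemma 2.3.** For every $t_0>0$ there are $t\in[t_0,B^nt_0]$ and $s\in\mathcal S$ such that, for all $y$,

$$\|x(y)-\hat x\|\le\sqrt n\,t+\|\mathbf A\|_2\operatorname{dist}(y,Y_s), \tag{2.3}$$

$$\langle\nabla\Psi(y),u^s(y)\rangle\ge t\quad\text{if }\operatorname{dist}(y,Y_s)\ge HBt. \tag{2.4}$$

*Proof.* One of the $n+1$ intervals $(t,Bt]$ with $t=B^lt_0$, $0\le l\le n$, contains no $|\hat x_j|$. Let $s$ be the largest element of $\mathcal S$ with $s\le t$. Then $s^+-s\ge(B-1)t$, so Lemma 2.2 gives (2.4). Inequality (2.3) holds because $S$ is $1$-Lipschitz. ∎

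## 3 Convergence analysis

Throughout this section, $b\in\mathcal B$ and $\sum_k\eta_k^2\le4$. Put $G_k=1+\|y_k-\hat y\|^2$. By (2.2),

$$\|\Delta_k\|^2+\|\xi_k\|^2\le C\eta_k^2\big(G_k+\|\varepsilon_k\|^2\big). \tag{3.1}$$

**Lemma 3.1.** We have $\mathbb E\sup_kG_k^2\le C$. In particular, $\mathbb E e_k^2\le C$.

*Proof.* Convexity gives $G_{k+1}\le G_k+2\langle y_k-\hat y,\xi_k\rangle+\|\Delta_k\|^2$. Squaring and using (3.1) gives $\mathbb E_kG_{k+1}^2\le(1+C\eta_k^2)G_k^2$, so $\mathbb EG_k^2\le C$. Now sum the first inequality over $k$. The supremum of the martingale part is bounded in $L^2$ by Doob's inequality. The sum $\sum_k\|\Delta_k\|^2$ is bounded in $L^2$ by Minkowski's inequality. ∎

Next we cut the run into windows, each of which halves the remaining step length. Fix $k_0<K$ with $\tau_{k_0}\ge4$. Put $T_j=2^{-j}\tau_{k_0}$, and choose $J$ with $T_J\in[4,8)$. For $j\le J$, let $k_j$ be the first index $k\ge k_0$ with $\tau_k\le T_j$. Put $k_{J+1}=K$ and $I_j=\{k_j,\dots,k_{j+1}-1\}$. Since $\eta_k\le1$,

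$$T_j/4\le\sum_{k\in I_j}\eta_k\le T_j. \tag{3.2}$$

Let $\delta$ be the maximum of the three quantities

$$\frac{\operatorname{dist}(y_{k_0},Y_0)}{\tau_{k_0}},\qquad\max_j\frac1{T_j}\Big(\sum_{k\in I_j}\|\Delta_k\|^2\Big)^{1/2},\qquad\max_{j,\ s\in\mathcal S,\ l\in I_j}\frac1{T_j}\Big|\sum_{k=k_j}^l\langle u^s(y_k),\xi_k\rangle\Big|. \tag{3.3}$$

The next lemma shows that the error is controlled by the worst window. The contributions of different windows do not add up.

**Lemma 3.2.** On every sample path, $e_K\le C\delta$.

*Proof.* If $\delta=0$, replace it by an arbitrarily small positive number. Apply Lemma 2.3 with $t_0=32L\delta$, and put $V_k=\operatorname{dist}(y_k,Y_s)$. If $V_k>0$, then

$$V_{k+1}\le\|V_ku^s(y_k)+\Delta_k\|\le V_k+\langle u^s(y_k),\Delta_k\rangle+\frac{\|\Delta_k\|^2}{2V_k}.$$

Call $k\in I_j$ *far* if $V_k>HBt+\delta T_j$. If $p,\dots,q-1\in I_j$ are all far, then (2.2), (2.4) and (3.3) give

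$$V_q\le V_p-\frac tL\sum_{k=p}^{q-1}\eta_k+3\delta T_j. \tag{3.4}$$

We prove $V_{k_j}\le HBt+10\delta T_j$ for $j\le J+1$ by induction. For $j=0$ this follows from $Y_0\subseteq Y_s$.

If all of $I_j$ is far, then (3.2) and (3.4) give $V_{k_{j+1}}\le HBt+(10-8+3)\delta T_j$. Otherwise, let $p-1$ be the last index of $I_j$ that is not far. Then $V_p\le HBt+2\delta T_j$, and (3.4) again gives $V_{k_{j+1}}\le HBt+5\delta T_j$. Since $5T_j=10T_{j+1}$, the induction is complete.

Thus $V_K\le C\delta$, and (2.3) proves the claim. ∎

**Lemma 3.3.** If $\tau_{k_0}\ge4$, then

$$\mathbb E e_K^2\le C\Big(\frac{\mathbb E\operatorname{dist}(y_{k_0},Y_0)^2}{\tau_{k_0}^2}+\max_{k_0\le k<K}\eta_k\Big). \tag{3.5}$$

If moreover $k_0=0$, and some $N\ge J+1$ satisfies $N\eta_k\le1+\tau_k$ for all $k<K$, then

$$\mathbb E e_K^2\le C\Big(\frac1{\tau_0^2}+\frac{\ln(J+2)}N\Big). \tag{3.6}$$

*Proof.* Square the last two quantities in (3.3) and replace the maxima over $j$ and $s$ by sums. By Doob's inequality, (3.1) and Lemma 3.1, their expectations are at most $C\sum_jT_j^{-2}\sum_{k\in I_j}\eta_k^2$. Now (3.2) and $\sum_jT_j^{-1}\le1$ give (3.5).

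For (3.6), put $a_k=\eta_k^2/T_j^2$ for $k\in I_j$. Since $\eta_k\le2T_j/N$, we have $a_k\le4/N^2$ and $\sum_{k\in I_j}a_k\le2/N$. Define

$$q=\max_j\sum_{k\in I_j}a_k\big(G_k+\|\varepsilon_k\|^2\big).$$

The variables $\|\varepsilon_k\|^2$ are independent and identically distributed. Hence each sum $\sum_{k\in I_j}a_k\|\varepsilon_k\|^2$ has mean at most $C/N$ and variance at most $C/N^3$. With Lemma 3.1 we obtain

$$\mathbb Eq^2\le C/N^2+C(J+1)/N^3\le C/N^2 .$$

The square of the second quantity in (3.3) is at most $Cq$, so its mean is at most $C/N$.

For the third quantity we use a self-normalized supermartingale, as in [1]. Fix $j$, $s$, a sign and $\vartheta>0$, and put $X_k=\pm\vartheta\langle u^s(y_k),\xi_k\rangle/T_j$. For all real $X$ we have $e^{X-X^2}\le1+X+X^2$. Therefore

$$\exp\sum_{k=k_j}^l\big(X_k-X_k^2-\mathbb E_kX_k^2\big)$$

is a supermartingale in $l$. By Ville's inequality, its exponent ever exceeds $z\ge0$ with probability at most $e^{-z}$.

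Let $E\ge0$ be the largest exponent over all $l$ and all choices of $j$, $s$ and the sign, including empty sums. There are at most $2(n+1)(J+1)$ such choices, so $\mathbb EE^2\le C\ln^2(J+2)$. By (3.1), the third quantity is at most $E/\vartheta+C\vartheta q$. The choice $\vartheta^2=N\ln(J+2)$ proves (3.6). ∎

**Theorem 3.4.** There are constants $C$ and $C_0$ such that the following hold.

1. Let $K\ge3$, $N=2K/\ln K$ and $\eta_k=N^{-1/2}e^{-k/N}$. Then, for all $b\in\mathcal B$,
$$\mathbb E e_K^2\le C\,\frac{\ln K\,\ln\ln K}K.$$
2. Let $\eta_k=(k+1)^{-2/3}$. Then $\mathbb E e_K^2\le CK^{-2/3}$ for all $K\ge1$ and $b\in\mathcal B$.
3. Let $0<\mu\le1/2$, $\Gamma=C_0/(\mu\ln(1/\mu))$ and $\eta_k=\Gamma/(k+\Gamma^2)$. Then $\mathbb E e_K^2\le C\Gamma/K$ for all $K\ge1$ and $b\in\mathcal B_\mu$.

*Proof.* We take $C_0\ge16$, so that $\Gamma\ge16$. All three schedules satisfy $\sum_k\eta_k^2\le4$. In parts 1 and 2 we may assume that $K$ is large, by Lemma 3.1.

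*Part 1.* We have $\tau_k\ge N(\eta_k-\eta_K)$ and $N\eta_K=(2/\ln K)^{1/2}\le1$. Hence $N\eta_k\le1+\tau_k$ and $\tau_0\ge\sqrt N-1$. Since $J\le\log_2K$, the claim follows from (3.6).

*Part 2.* Apply (3.5) with $k_0=\lfloor K/2\rfloor$, for which $\tau_{k_0}\ge K^{1/3}/2$.

*Part 3.* Put $V(y)=\operatorname{dist}(y,Y_0)$. We first show that

$$\mathbb EV(y_k)^2\le C_1\Gamma^3/(k+\Gamma^2). \tag{3.7}$$

For $k+\Gamma^2\le\Gamma^3$ this follows from Lemma 3.1. Otherwise, let $l$ be the largest integer with $l+\Gamma^2\le(k+\Gamma^2)/\Gamma$. Then $l\ge0$ and $l+\Gamma^2\ge(k+\Gamma^2)/(2\Gamma)$. Since $\Gamma\ge\mu^{-1/2}$,

$$\sum_{j=l}^{k-1}\eta_j\ge\Gamma\ln\Gamma\ge C_0\max\Big\{\ln\Gamma,\frac1{2\mu}\Big\}.$$

Consider the exact gradient steps $z_{j+1}=z_j-\eta_j\nabla\Psi(z_j)/L$ with $z_l=y_l$. These steps are nonexpansive and the $\xi_j$ are centered, so

$$\mathbb E\|y_k-z_k\|^2\le\sum_{j=l}^{k-1}\mathbb E\|\xi_j\|^2\le C\Gamma^3/(k+\Gamma^2).$$

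Cocoercivity of $\nabla\Psi$ gives

$$V(z_{j+1})\le V(z_j)-\frac{\eta_j}{2L}\langle\nabla\Psi(z_j),u^0(z_j)\rangle .$$

By Lemma 2.2, a step with $H\mu<V(z_j)<4H\lambda$ reduces $V$ by at least $c\mu\eta_j$. The stepsizes of all such steps therefore sum to at most $C/\mu$. Every other step multiplies $V$ by at most $1-c\eta_j$.

For large $C_0$ it follows that $V(z_k)\le V(y_l)/\Gamma$, and hence

$$\mathbb EV(y_k)^2\le2\Gamma^{-2}\,\mathbb EV(y_l)^2+C\Gamma^3/(k+\Gamma^2).$$

If (3.7) holds at $l$, the right-hand side is at most $(4C_1/\Gamma+C)\Gamma^3/(k+\Gamma^2)$. This proves (3.7) by induction, with $C_1\ge2C$.

Now put $k_0=\lfloor K/2\rfloor$. Then $\eta_{k_0}\le2\Gamma/K$ and $\tau_{k_0}\ge\frac14\min\{\Gamma,K/\Gamma\}$. For $K\ge\Gamma^2$, use (3.5) and (3.7). For $16\Gamma\le K<\Gamma^2$, use (3.5) and Lemma 3.1. For $K<16\Gamma$, Lemma 3.1 suffices. ∎

## 4 Lower bounds

We first describe the mechanism for the scalar equation $x=\mu$. Inside $[-\lambda,\lambda]$, the dual iterate is a random walk with drift $\mu\eta_k$. Leaving this interval reliably takes a total step length of order $1/\mu$. The remaining step length must then be halved about $\ln(1/\mu)$ times. During each halving, the noise can push the iterate back so far that the remaining steps cannot return it. Avoiding this in all windows takes about $\mu^{-2}\ln\ln(1/\mu)$ steps per window.

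We now prove the resulting bound for arbitrary matrices and schedules.

### 4.1 A family of hard solutions

Let $w$ be a point of largest norm in the polytope $\{y\in\mathcal R(\mathbf A):\|\mathbf A^\top y\|_\infty\le\lambda\}$, and put $\rho=\|w\|$. The set $\mathcal I=\{j:|(\mathbf A^\top w)_j|=\lambda\}$ is nonempty. Define

$$\hat x^\mu=x\big((1+\mu/\lambda)w\big),\qquad b^\mu=\mathbf A\hat x^\mu .$$

Then $\hat x^\mu$ solves (1.1) for $b^\mu$. Fix $\mu_0\in(0,1/2]$ so small that, for $\mu\le\mu_0$, the vector $\hat x^\mu$ has entries $\pm\mu$ on $\mathcal I$, vanishes elsewhere, and has norm at most $R$. In Sections 4.1 and 4.2 we take $b=b^\mu$ with $0<\mu\le\mu_0$.

**Lemma 4.1.** If $\|\Pi y\|\le\rho$, then $\|x(y)-\hat x^\mu\|\ge\mu$. For all $y$,

$$\|\Pi y\|\le\rho+\frac\rho\lambda\|x(y)\|. \tag{4.1}$$

For every schedule we have $\mathbb E\|x_k\|^2\le C$ and

$$\mathbb E\|x_l\|^2\le C\big(e^{-c(\tau_k-\tau_l)}+\mu^2+v_k-v_l\big),\qquad k\le l\le K. \tag{4.2}$$

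*Proof.* For $j\in\mathcal I$, let $a^j$ be the $j$-th column of $\mathbf A$ multiplied by the sign of $\hat x_j^\mu$. The point $w$ maximizes $\langle w,y\rangle$ subject to $\|\mathbf A^\top y\|_\infty\le\lambda$. By linear programming duality, $w=\sum_{j\in\mathcal I}\alpha_ja^j$ with $\alpha_j\ge0$.

If $\|x(y)-\hat x^\mu\|<\mu$, then $\langle a^j,y\rangle>\lambda=\langle a^j,w\rangle$ for all $j\in\mathcal I$. Hence $\langle w,y\rangle>\rho^2$ and $\|\Pi y\|>\rho$. This proves the first claim.

The definition of $\rho$ gives $\|\Pi y\|\le(\rho/\lambda)\|\mathbf A^\top y\|_\infty$, which implies (4.1). For $x=x(y)$ we have

$$\langle\mathbf Ax,\Pi y\rangle=\|x\|^2+\lambda\|x\|_1. \tag{4.3}$$

Together with (4.1), this yields $\|\mathbf Ax\|\ge(\lambda/\rho)\|x\|$. Finally, (2.1), (2.2) and $\eta_k^2\le\eta_k$ give

$$\mathbb E_k\|x_{k+1}\|^2\le\|x_k\|^2-\frac{\eta_k}L\big(\|\mathbf Ax_k\|^2-\|b\|^2\big)+\frac{\eta_k^2\sigma^2}L. \tag{4.4}$$

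The right-hand side is at most $(1-c\eta_k)\|x_k\|^2+C\mu^2\eta_k+C\eta_k^2$. Iterating this inequality proves both moment bounds. ∎

With $\kappa=L+1/\min_iL_i$, we introduce

$$W(y)=\|\Pi y\|^2+\kappa\|x(y)\|^2,\qquad Z_k=\sqrt{1+W(y_k)}-1,\qquad Z_*=\sqrt{1+\rho^2}-1,$$

and the *failure event* $F=\{Z_K\le Z_*\}$. By Lemma 4.1,

$$e_K\ge\mu\ \text{ on }F,\qquad Z_k\le Z_*+C\|x_k\|. \tag{4.5}$$

### 4.2 Changing the law of the noise

To show that $F$ is likely, we bias the noise towards the origin. Fix a start index $k$, and numbers $0<h_l\le\eta_l$ and $g_l\ge0$ for $k\le l<K$. Let $\mathbb Q$ agree with the true law $\mathbb P$ during the first $k$ steps and in the choice of the blocks. For $l\ge k$, given the past and $i_l=i$, let

$$\eta_l\varepsilon_l=h_l\zeta_l-2Lg_lU_i\Pi y_l\quad\text{under }\mathbb Q, \tag{4.6}$$

where $\zeta_l$ has the true noise law of block $i$. Steps with $\eta_l=0$ are left unchanged and have $h_l=g_l=0$.

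**Lemma 4.2.** There is a constant $g_*\in(0,1)$ such that the following holds if $\mu\tau_k\le1$ and all $g_l\le g_*$. Under $\mathbb Q$,

$$\mathbb E_lZ_{l+1}\le(1-g_l)Z_l+C(\mu\eta_l+h_l^2),\qquad l\ge k. \tag{4.7}$$

With $\pi_l=\prod_{j=l}^{K-1}(1-g_j)$, we have

$$Z_K\le\pi_k\big(Z_*+C\|x_k\|\big)+C\mu\tau_k+C\sum_{l\ge k}\pi_{l+1}h_l^2+\mathcal M, \tag{4.8}$$

where $\mathbb E_{\mathbb Q}\mathcal M=0$ and $\mathbb E_{\mathbb Q}\mathcal M^2\le C(1+v_k)\sum_{l\ge k}(\eta_l^2+g_l^2)$. Moreover,

$$\operatorname{KL}(\mathbb Q\|\mathbb P)\le C\sum_{l\ge k,\ \eta_l>0}\Big((1+v_k)\frac{g_l^2}{\eta_l^2}+\ln\frac{\eta_l}{h_l}\Big). \tag{4.9}$$

The constants do not depend on the $h_l$ or the $g_l$.

*Proof.* We drop the index $l$ and condition on the past. The next iterate is $y'+d$, where

$$y'=y-\frac\eta{L_i}U_i\mathbf Ax,\qquad d=\frac1{L_i}\big(\eta U_ib+h\zeta-2LgU_i\Pi y\big).$$

By (4.3), $\mathbb E\|\Pi y'\|^2\le\|\Pi y\|^2+\eta\|\mathbf Ax\|^2/(L\min_iL_i)$. Inequality (4.4) with $b=0$ and $\sigma=0$ gives $\mathbb E\|x(y')\|^2\le\|x\|^2-\eta\|\mathbf Ax\|^2/L$. The choice of $\kappa$ thus yields

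$$\mathbb EW(y')\le W(y)-\eta\|\mathbf Ax\|^2 .$$

The gradient $\nabla W(y)=2\Pi y+2\kappa\mathbf Ax$ is Lipschitz, and $\|y'-y\|\le C\eta\|\mathbf Ax\|$. By Young's inequality,

$$W(y'+d)\le W(y')+\langle\nabla W(y),d\rangle+\eta\|\mathbf Ax\|^2+C\|d\|^2 .$$

Write $W=W(y)$. We have $\|\nabla W\|\le C\sqrt W$ and, by (4.3), $\langle\nabla W,\Pi y\rangle\ge2W$. Also $\mathbb Ed=\eta b/L-2g\Pi y$ and $\mathbb E\|d\|^2\le C(\mu^2\eta^2+h^2+g^2W)$. For small $g_*$ it follows that

$$\mathbb EW(y'+d)\le(1-2g)W+C\mu\eta\sqrt{1+W}+Ch^2. \tag{4.10}$$

Concavity of the square root and $W/\sqrt{1+W}\ge\sqrt{1+W}-1$ now give (4.7).

Since $\mathbb EW(y_k)\le C$ and $\mu\tau_k\le1$, inequality (4.10) also gives $\mathbb E_{\mathbb Q}W(y_l)\le C(1+v_k)$. Unrolling (4.7) and using (4.5) proves (4.8) with

$$\mathcal M=\sum_{l\ge k}\pi_{l+1}(Z_{l+1}-\mathbb E_lZ_{l+1}).$$

The function $\sqrt{1+W}$ is Lipschitz. Hence the conditional variance of $Z_{l+1}$ is at most $C(\eta_l^2+g_l^2)(1+W(y_l))$, which bounds $\mathbb E_{\mathbb Q}\mathcal M^2$.

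Finally, for $r\in(0,1]$, the divergence of $\mathcal N(a,r^2\mathbf I)$ from $\mathcal N(0,\mathbf I)$ in $\mathbb R^{m_i}$ is at most $\|a\|^2/2+m_i\ln(1/r)$. The chain rule gives (4.9). ∎

We pass from $\mathbb Q$ to $\mathbb P$ with the data processing inequality, in the form

$$\mathbb P(F)\ge\exp\Big(-\frac{\operatorname{KL}(\mathbb Q\|\mathbb P)+\ln2}{\mathbb Q(F)}\Big). \tag{4.11}$$

It shows that a schedule which rarely fails cannot inject much noise late in the run.

**Lemma 4.3.** There are positive constants $h$, $\bar v$ and $p_0\le1/4$ with the following property. If $\mathbb P(F)<p_0$, then every $k$ with $\mu\tau_k\le h$ satisfies

$$v_k\le\bar v\qquad\text{and}\qquad v_k\le C\big(\mu^2\tau_k^2+\mathbb E\|x_k\|^2\big).$$

*Proof.* Put $r_k=\mu\tau_k+(\mathbb E\|x_k\|^2)^{1/2}$. We choose first $\bar v\ge1$ large, then $h\le g_*$ small, and finally $p_0$.

*Large noise.* Suppose that $h^2\le v_k\le\bar v+1$. Take $h_l=\min\{\eta_l,h\}$ and $g_l=g_*h_l^2/h^2$. Then $\sum_{l\ge k}g_l\ge g_*\max\{v_k,1\}$ and $\sum_{l\ge k}\pi_{l+1}g_l\le1$. By (4.8),

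$$\mathbb E_{\mathbb Q}Z_K\le e^{-g_*\max\{v_k,1\}}\big(Z_*+C\,\mathbb E\|x_k\|\big)+Ch .$$

Recall that $\mathbb E\|x_k\|\le C$. For large $\bar v$ and small $h$, the right-hand side is therefore at most $e^{-g_*/2}Z_*$ whenever $v_k\ge\bar v$ or $r_k\le h$. In these two cases Markov's inequality gives $\mathbb Q(F)\ge1-e^{-g_*/2}$.

We have $g_l/\eta_l\le\eta_l/h^2$, and at most $(\bar v+1)/h^2$ of the remaining steps have $\eta_l>h$. Thus (4.9) is bounded by a constant. By (4.11), both cases are impossible for small $p_0$.

If $v_k>\bar v+1$, we apply the same argument at the last index $k'$ with $v_{k'}\ge\bar v$. We conclude that $v_k<\bar v$, and that $v_k\ge h^2$ implies $v_k\le\bar vr_k^2/h^2$.

*Small noise.* Suppose that $0<s:=\sqrt{v_k}<h$ and $r_k\le hs$. Take $h_l=\eta_l$ and $g_l=\eta_l^2/s$. Then $g_l\le\eta_l\le g_*$ and $\pi_k\le1-s/2$, and (4.9) is bounded by a constant. By (4.8), $Z_K\le Z_*+X$ with

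$$X=-sZ_*/2+C\big(\|x_k\|+\mu\tau_k+s^2\big)+\mathcal M .$$

For small $h$ we have $\mathbb E_{\mathbb Q}X\le-sZ_*/4$ and $\mathbb E_{\mathbb Q}X^2\le Cs^2$. The Cauchy-Schwarz inequality gives

$$\mathbb Q(F)\ge\mathbb Q(X<0)\ge(\mathbb E_{\mathbb Q}X)^2/\mathbb E_{\mathbb Q}X^2\ge c .$$

By (4.11), this is again impossible for small $p_0$. Hence $v_k\le r_k^2/h^2$. ∎

The next theorem is the central result. Its last step uses the second moment method from signal detection [6]: a bias in one of many windows, chosen at random, is harder to detect than a bias in a known window.

**Theorem 4.4.** There are constants $c_1,\mu_1,p_0>0$ such that the following holds for $0<\mu\le\mu_1$, for $b=b^\mu$ and for every schedule. If

$$\text{(a)}\quad\sum_{k<K}\eta_k\le\frac{c_1}\mu\qquad\text{or}\qquad\text{(b)}\quad K\le\frac{c_1}{\mu^2}\ln\frac1\mu\,\ln\ln\frac1\mu,$$

then $\mathbb P(e_K\ge\mu)\ge p_0$.

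*Proof.* By (4.5) it suffices to show $\mathbb P(F)\ge p_0$. Suppose that $\mathbb P(F)<p_0$, so that Lemma 4.3 applies.

*Step 1: the total step length is large.* Suppose that $\mu\tau_0\le c_2$, where $c_2\le h$. Since $x_0=0$, Lemma 4.3 gives $v_0\le Cc_2^2$. Inequality (4.7) with $\mathbb Q=\mathbb P$ and $Z_0=0$ gives $\mathbb EZ_K\le Cc_2$. For small $c_2$ this is at most $Z_*/2$, so $\mathbb P(F)\ge1/2$, a contradiction.

Thus $\tau_0>c_2/\mu$, which settles case (a) if $c_1\le c_2$. From now on we assume (b) and that $\mu$ is small.

*Step 2: the late noise is small.* We claim that

$$v_l+\mathbb E\|x_l\|^2\le C\mu^2\tau_l^2\qquad\text{if }\mu^{-1/4}\le\tau_l\le\mu^{-1/2}. \tag{4.12}$$

Put $q=\lceil\mu^{-1/10}\rceil$. Choose indices $l>l_0>\dots>l_q$ such that $\tau$ increases by an amount in $[q,q+1]$ from each index to the next. This is possible by Step 1. All these indices satisfy $\tau_{l_i}\le2\tau_l\le h/\mu$.

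Lemma 4.3, inequality (4.2) and $e^{-cq}\le\mu^2$ give $v_{l_i}\le C_2(\mu^2\tau_l^2+v_{l_{i+1}}-v_{l_i})$ for $i<q$. Equivalently,

$$v_{l_i}\le\frac{C_2}{1+C_2}\big(\mu^2\tau_l^2+v_{l_{i+1}}\big).$$

Iterating this from $v_{l_q}\le\bar v$ gives $v_{l_0}\le C\mu^2\tau_l^2$. Now $v_l\le v_{l_0}$ and (4.2) with $k=l_0$ prove (4.12).

*Step 3: a bias in any one window causes failure.* Put $J=\lfloor\frac15\log_2(1/\mu)\rfloor$ and $T_j=2^{-j}\mu^{-1/2}$. Let $k_j$ be the first index with $\tau_k\le T_j$, and put $I_j=\{k_j,\dots,k_{j+1}-1\}$ for $0\le j<J$. These windows satisfy (3.2), and (4.12) holds at every $k_j$.

Let $\mathbb Q_j$ be given by (4.6) with $k=k_j$ and $h_l=\eta_l$, where $g_l=\alpha\mu\eta_l$ on $I_j$ and $g_l=0$ afterwards. The constant $\alpha$ is chosen below. For small $\mu$ we have $g_l\le\min\{g_*,\eta_l\}$ and $\pi_{k_j}\le1-\alpha\mu T_j/8$. By (4.8) and (4.12),

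$$Z_K\le Z_*-\alpha\mu T_jZ_*/8+X,\qquad\mathbb E_{\mathbb Q_j}X^2\le C\mu^2T_j^2,$$

where $C$ does not depend on $\alpha$. We fix $\alpha$ so large that Chebyshev's inequality gives $\mathbb Q_j(F)\ge3/4$.

By (4.7), the process $Z_l+C(\mu\tau_l+v_l)$, $l\ge k_j$, is a nonnegative $\mathbb Q_j$-supermartingale with bounded initial mean. Hence there is a constant $C_3$ such that $\max_{l\ge k_j}Z_l\le C_3$ has $\mathbb Q_j$-probability at least $3/4$.

Define $\mathbb Q_j'$ like $\mathbb Q_j$, but omit the bias in steps with $Z_l>C_3$. The two laws coincide on the event just considered, so

$$\mathbb Q_j'(F)\ge1/2 .$$

*Step 4: a bias in a random window cannot be detected.* Under $\mathbb Q_j'$, the Gaussian noise is shifted by at most $C\mu$ in each step of $I_j$ and is otherwise unchanged. Its density $\Lambda_j=d\mathbb Q_j'/d\mathbb P$ therefore satisfies

$$\mathbb E\Lambda_j^2\le\exp(C\mu^2|I_j|).$$

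Moreover, $\Lambda_j$ is determined by the first $k_{j+1}$ steps, and $\mathbb E_{k_j}\Lambda_j=1$. Thus the variables $\Lambda_j-1$ are orthogonal under $\mathbb P$.

At least $J/2$ windows have $|I_j|\le2K/J$. Let $\bar\Lambda$ be the average of their densities. By (b), for small $c_1$ and $\mu_1$,

$$\mathbb E(\bar\Lambda-1)^2\le\frac2J\exp\Big(\frac{2C\mu^2K}J\Big)\le\frac2{\sqrt J}\le\frac1{16}.$$

It follows that

$$\mathbb P(F)\ge\mathbb E[\bar\Lambda\mathbf 1_F]-\mathbb E|\bar\Lambda-1|\ge\tfrac12-\tfrac14\ge p_0,$$

a contradiction. ∎

### 4.3 The optimal rates

Theorem 4.4 shows that small solutions need a large total step length. For a solution of fixed size, a large total step length causes a large accumulated error.

**Lemma 4.5.** For $b=b^{\mu_0}$, every schedule and every $K\ge1$,

$$\sum_{k<K}\eta_k\le C\sum_{k<K}\mathbb E e_k^2 .$$

*Proof.* Write $x_k^*=x_k+\lambda s_k$ with $s_k\in\partial\|\cdot\|_1(x_k)$. The Bregman distance to $\hat x$ is

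$$\Psi(y_k)-\Psi(\hat y)=\tfrac12e_k^2+\lambda\big(\|\hat x\|_1-\langle s_k,\hat x\rangle\big).$$

A coordinate contributes to the last term only if its error is at least $\mu_0$, and then it contributes at most $2\lambda\mu_0$. Hence $a_k=\mathbb E[\Psi(y_k)-\Psi(\hat y)]$ satisfies $\frac12\mathbb E e_k^2\le a_k\le C\,\mathbb E e_k^2$. Also $a_0\ge c$ and, by Lemma 4.1, $a_k\le C$.

Fix $j\in\mathcal I$ and a block whose $j$-th column is nonzero. If this block is drawn, then $x_{k+1,j}^*$ is conditionally Gaussian with standard deviation at least $c\eta_k$. For $|z|\ge\mu_0/2$ and $r<\mu_0/2$, the set $\{t:|S(t)-z|\le r\}$ is an interval of length $2r$. Taking $r$ to be a small multiple of $\eta_k$ gives

$$\mathbb E_k(x_{k+1,j}-z)^2\ge c\eta_k^2 .$$

With $z=\hat x_j$ we obtain $a_{k+1}\ge c\eta_k^2$. We also use $z=x_{k,j}$ on the event $|x_{k,j}|\ge\mu_0/2$, which has probability at least $1-Ca_k$. The left inequality in (2.1) then gives

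$$a_{k+1}\ge a_k-C\eta_ka_k+c\eta_k^2 .$$

For a large constant $C_4$, the condition $\eta_k\ge C_4a_k$ thus implies $a_{k+1}\ge(1+\eta_k)a_k$. In every case,
$$a_{k+1}/a_k\ge\max\{1-C\eta_k,\,c\eta_k^2\}\ge e^{-C'\eta_k}.$$
Using the latter bound when $\eta_k<C_4a_k$, we obtain for all $k$

$$\ln(a_{k+1}/a_k)\ge\eta_k/2-Ca_k .$$

Summation proves the claim, since $\ln(a_K/a_0)\le Ca_0$. ∎

**Theorem 4.6.** For all sufficiently large $K$ and all sufficiently small $\mu$, the following hold.

1. There is $b\in\mathcal B$, depending on $K$, such that every schedule satisfies
$$\mathbb E e_K^2\ge c\,\frac{\ln K\,\ln\ln K}K.$$
2. For every schedule there is $b\in\mathcal B$ with $\frac1K\sum_{k<K}\mathbb E e_k^2\ge cK^{-2/3}$. Consequently, every infinite schedule satisfies
$$\limsup_{k\to\infty}\ k^{2/3}\sup_{b\in\mathcal B}\mathbb E e_k^2\ge c/3 .$$
3. For every infinite schedule there is $b\in\mathcal B_\mu$ with
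$$\sup_{k\ge1}k\,\mathbb E e_k^2\ge\frac c{\mu\ln(1/\mu)} .$$

*Proof.* *Part 1.* Take $b=b^\mu$ with $\mu^2=c'\ln K\ln\ln K/K$. For small $c'$, condition (b) of Theorem 4.4 holds, so $\mathbb E e_K^2\ge p_0\mu^2$.

*Part 2.* Put $\mu=K^{-1/3}$. If $\sum_{k<K}\eta_k\le c_1/\mu$, then Theorem 4.4 applies to every horizon $k<K$ and gives $\mathbb E e_k^2\ge p_0\mu^2$ for $b^\mu$. Otherwise Lemma 4.5 gives $\sum_{k<K}\mathbb E e_k^2\ge cK^{1/3}$ for $b^{\mu_0}$. The second claim follows from $\sum_{k=1}^Kk^{-2/3}\le3K^{1/3}$.

*Part 3.* Both $b^\mu$ and $b^{\mu_0}$ belong to $\mathcal B_\mu$. Suppose that $\mathbb E e_k^2\le\Gamma/k$ for both and all $k\ge1$, and put $K=\lceil\mu^{-3}\rceil$. If $\sum_{k<K}\eta_k\le c_1/\mu$, then Theorem 4.4 gives $\Gamma\ge p_0/\mu$. Otherwise Lemma 4.5 gives $c_1/\mu\le C(1+\Gamma\ln K)$. Both alternatives imply the claim. ∎

**Remark 4.7.** Part 1 covers stepsizes that are computed from the true solution. By conditioning, it also covers stepsizes in $[0,1]$ that are estimated from an independent pilot run, as in [19, Section 4].

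Parts 2 and 3 use two right-hand sides. For the matrix $\operatorname{diag}(\mathbf A,\mathbf A)$ with blocks $\operatorname{diag}(\mathbf A_{(i)},\mathbf A_{(i)})$, the squared errors of the two halves add. There, the bound on the average error in part 2 and the bound in part 3 hold for all schedules at the single solution $(\hat x^{\mu_0},\hat x^\mu)$, with $\mu$ as in the respective proof. Thus knowledge of the solution does not remove these losses, even for the $2\times2$ identity matrix.

## 5 Comparison with averaged measurements

The losses in Theorem 4.6 come from the iteration and can be avoided with the same number of measurements.

**Corollary 5.1.** Let $K\ge M$. Query each block $\lfloor K/M\rfloor$ times, and let $\bar b$ be the blockwise average. Let $\bar x$ solve (1.1) for the right-hand side $\Pi\bar b$. Then $\mathbb E\|\bar x-\hat x\|^2\le C/K$ for all $b\in\mathcal R(\mathbf A)$.

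*Proof.* The solution of (1.1) depends Lipschitz continuously on $b$. This is classical, cf. [15], and also follows from Lemma 2.3. Indeed, let $x(y)$ be the solution for some $b'\ne b$, and take $t_0=2\|b'-b\|$. Since $\|\nabla\Psi(y)\|=\|b'-b\|<t$, inequality (2.4) forces $\operatorname{dist}(y,Y_s)<HBt$. Then (2.3) gives $\|x(y)-\hat x\|\le C\|b'-b\|$. It remains to note that $\mathbb E\|\Pi\bar b-b\|^2\le\sigma^2/\lfloor K/M\rfloor$. ∎

Thus averaging reaches an error below $\mu$, with any fixed confidence, from $\mathcal O(\mu^{-2})$ queries. By Theorem 4.4, method (1.2) needs at least order $\mu^{-2}\ln(1/\mu)\ln\ln(1/\mu)$ queries to do so for $\hat x^\mu$ with probability above $1-p_0$.

**Remark 5.2.** With exact parameters, the stepsizes of [19] do not converge uniformly over $\mathcal B$ in general. They satisfy $\eta_k\le\theta f(\hat x)/\sigma^2$, where $\theta(\Psi(y)-\Psi(\hat y))\le\|\nabla\Psi(y)\|^2$ for all $y$. Take $\mathbf A=\mathbf I_2$ and $\hat x=(R/2,\mu)$. The point $y=(\lambda+R/2,0)$ shows that $\theta\le\mu/\lambda$. As $\mu\to0$, all stepsizes vanish and $x_K\to0$ in probability. Hence $\sup_{b\in\mathcal B}\mathbb E e_K^2\ge R^2/4$ for every $K$. This is consistent with the convergence that [19] proves for each fixed solution.

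## 6 Conclusion

For the sparse Bregman-Kaczmarz method with independent Gaussian noise, we determined the best worst-case error that prescribed stepsizes in $[0,1]$ can achieve over bounded solutions. The constant in the $1/k$ bound of [19] can be lowered from order $\mu^{-2}$ to order $1/(\mu\ln(1/\mu))$, and no further. Removing the dependence on $\mu$ costs a factor $k^{1/3}$ for an unknown horizon and a factor $\ln K\ln\ln K$ for a known one.

The lower bounds concern the iterates of (1.2) themselves. They do not cover averaged iterates, stepsizes above one, or stepsizes that react to the current run. The sharp dependence of the constants on the matrix remains open.
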